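# Labeling Trick without Node-Most-Expressive GNNs: A Dichotomy for 1-WL Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an ordinary message-passing graph neural network (GNN) learns structural representations of node sets. Wang, Li and Zhang show that the labeling trick yields such representations if the GNN is *node-most-expressive*, that is, if it already solves graph isomorphism. We remove this assumption on almost all graphs of each 1-WL class. Fix any connected graph $B$ with more edges than nodes, and consider the $n$-node graphs whose nodes look like those of $B$ to every message-passing GNN. On all but an $O(1/n)$ fraction of them, a 1-WL-GNN with $O(\log n)$ layers and any labeling trick represents *every* nonempty node set structurally, except for the sets whose zero-one labeling produces only boundedly many 1-WL colors. These exceptional sets have linear size and are exponentially rare. On each of them, zero-one labeling fails at every depth. The logarithmic depth is optimal. We also extend the result to posets, and show that at minimum degree three it suffices to label one target node at a time, instead of all but one.

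## 1 Introduction

GNNs compute representations of single nodes, while link, hyperedge and subgraph prediction ask for representations of node sets. Aggregating independently computed node representations loses the relations among the targets (Srinivasan and Ribeiro, 2020). The labeling trick repairs this by marking the targets before the GNN is run. Its main theorem (Zhang et al., 2021; Wang et al., 2025) says that two node sets then receive the same representation exactly when they are isomorphic.

That theorem assumes a node-most-expressive (NME) GNN, which separates all non-isomorphic nodes in all graphs. No polynomial-time NME GNN is known, and practical methods such as SEAL (Zhang and Chen, 2018) use message passing, which is bounded by the 1-dimensional Weisfeiler-Leman test (1-WL). For such networks, Wang et al. show that labeling separates many additional pairs of node sets. They do not obtain structural representations.

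Message passing cannot replace an NME GNN on all graphs (Cai et al., 1992). A statement about almost all graphs, on the other hand, says little, because 1-WL separates the nodes of almost all graphs without any labels (Babai et al., 1980). The graphs that need labels are those with few 1-WL colors. We therefore fix everything that an unlabeled GNN can see, and ask what labeling achieves inside the resulting *1-WL class*.

The obvious guess is that labeling succeeds as soon as the labels carry new information. This is false. Take any 4-regular graph, subdivide every edge, and let $S$ consist of the new nodes on a 2-factor. An unlabeled GNN cannot recognize $S$. Yet after $S$ is marked there are only three colors, and message passing never finds a fourth.

We prove that such bounded patterns are the only obstruction. Fix a connected base graph $B$ with more edges than nodes. On almost every large graph of its class, *every* labeling either leaves a bounded number of colors or makes a 1-WL-GNN of logarithmic depth node-most-expressive on the labeled graph (Theorem 8). This gives the main theorem of Wang et al. with a 1-WL-GNN in place of the NME GNN, together with an exact description of the sets on which zero-one labeling fails (Theorem 10). The guarantee holds for all target sets at once, and against all comparison graphs. We then treat posets (Theorem 12) and subset labeling (Theorem 13).

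The price is an exceptional $O(1/n)$ fraction of graphs, and constants that depend on $B$. Some exceptional graphs are unavoidable, since disjoint copies of $B$ belong to the class.

## 2 Preliminaries

Graphs are finite, simple and undirected, and carry node features. An $n$-node graph has node set $[n]$. Logarithms are natural. A *labeling* of a graph $A$ is any function $\lambda$ on its nodes, and $A^\lambda$ is the graph with $\lambda(v)$ appended to the feature of $v$.

### 2.1 Labeling Trick and Structural Representations

We write $(S,A)\simeq(S',A')$ if some feature-preserving isomorphism from $A$ to $A'$ maps $S$ to $S'$.

**Definition 1 (Wang et al., 2025).** A *set labeling trick* assigns a labeling $L(S,A)$ to every node set $S$ of every graph $A$ so that, for every permutation $\pi$:

1. $L(S,A)=\pi(L(S',A'))$ implies $S=\pi(S')$;
2. $S=\pi(S')$ and $A=\pi(A')$ imply $L(S,A)=\pi(L(S',A'))$.

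The labeled graph is denoted by $A^{(S)}$. A *poset labeling trick* is defined in the same way, with $S$ a partially ordered set of nodes and $\pi$ acting on the order as well.

The *zero-one* labeling trick uses the indicator function of $S$. Throughout, AGG is injective on multisets and
$$\mathrm{GNN}(S,A)=\mathrm{AGG}(\{\!\{\mathrm{GNN}(v,A):v\in S\}\!\}).$$

**Definition 2.** Let $A$ have $n$ nodes. A representation $\Gamma$ is *structural at* $(S,A)$ if
$$\Gamma(S,A)=\Gamma(S',A')\iff (S,A)\simeq(S',A')$$
for every $n$-node graph $A'$ and every $S'$. A GNN is *NME at* $A$ if its node representation is structural at $(v,A)$ for every node $v$.

The comparison graph $A'$ is arbitrary apart from its size. The size restriction disappears if $n$ is appended to the labels.

**Theorem 3 (Zhang et al., 2021; Wang et al., 2025).** *If a GNN is NME at every graph, then for every set labeling trick, $\mathrm{GNN}(S,A^{(S)})$ is structural at every $(S,A)$ with $S\neq\emptyset$.*

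### 2.2 1-WL-GNN

Let $\chi_0(v)$ be the feature of $v$, and let
$$\chi_{t+1}(v)=\big(\chi_t(v),\{\!\{\chi_t(u):u\in N(v)\}\!\}\big).$$
The coloring $\chi_t$ is *stable* if $\chi_{t+1}$ has the same classes, and *discrete* if all its classes are singletons. Until it is stable, each round adds at least one class.

The output of a message-passing GNN with $T$ layers is a function of $\chi_T$. We call it a *1-WL-GNN* if this function is injective. Such networks exist (Xu et al., 2019; Morris et al., 2019).

### 2.3 1-WL Classes

**Definition 4.** Let $B$ be a connected graph. Call its stable classes $1,\dots,q$ *types*. Suppose a node of type $i$ has feature $f_i$ and has $b_{ij}$ neighbors of type $j$. The *1-WL class* $\mathcal C_n(B)$ consists of the graphs on $[n]$ whose nodes can be assigned types with these same features and neighbor counts.

In every member, a node of type $i$ has the same colors as in $B$. In particular, $\chi_q$ determines the type. If $n_i$ is the number of nodes of type $i$, then $n_ib_{ij}=n_jb_{ji}$, so the types occur in the same proportions as in $B$. Thus $\mathcal C_n(B)$ is precisely an equivalence class of the 1-WL test. We consider only those $n$ for which it is nonempty, which include all multiples of $|V(B)|$.

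Examples are the $d$-regular graphs, the incidence graphs of regular uniform hypergraphs, and the lifts of a graph whose stable coloring is discrete. We write $\Delta$ for the maximum degree of $B$.

## 3 The Limitation of 1-WL-GNN with Labeling Trick

Two obstacles determine the form of our theorem. The first is a labeling that leaves few colors.

**Proposition 5.** *Let $B$ be connected with more edges than nodes, fix $k$, and let $n$ be large. Suppose that $A\in\mathcal C_n(B)$ is connected and $A^\lambda$ has at most $k$ stable colors. Then there is $A'\in\mathcal C_n(B)$, not isomorphic to $A$, such that every message-passing GNN gives each node the same output in $A^\lambda$ and in $A'^\lambda$.*

**Example 6.** Let $B$ be $K_5$ with every edge subdivided once. Each member of $\mathcal C_n(B)$ is a subdivided 4-regular multigraph, and that multigraph has a 2-factor by Petersen's theorem. Let $S$ be the set of subdivision nodes on the 2-factor. Then $|S|=n/3$, the set $S$ is not a union of types, and zero-one labeling leaves three stable colors. So Proposition 5 applies to every large connected member of this class.

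The second obstacle is depth.

**Proposition 7.** *Let $A$ have no isolated nodes. If some node is at distance more than $T$ from $S$, then no $T$-layer message-passing GNN with zero-one labeling is structural at $(S,A)$.*

On $\mathcal C_n(B)$ we therefore need $T\ge\log(n/|S|)/\log(\Delta+1)$. The proposition also explains our hypothesis on $B$. If $B$ has at most as many edges as nodes, then balls of radius $T$ in its class have $O(T)$ nodes, and logarithmic depth fails even for links.

## 4 Labeling Trick for Set

All proofs are in the appendix. From now on, $B$ is a fixed connected graph with more edges than nodes. It may have leaves, nodes of degree two and arbitrary node features.

### 4.1 Expressivity of 1-WL-GNN with Labeling Trick

We begin with a dichotomy for arbitrary labelings.

**Theorem 8.** *There are constants $k\ge q$ and $C$, depending only on $B$, with the following property. For $n>C$, all but a fraction $C/n$ of the graphs $A\in\mathcal C_n(B)$ are connected and satisfy, for every labeling $\lambda$, exactly one of the following.*

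* *(a) $A^\lambda$ has at most $k$ stable colors, and each is carried by more than $n/k$ nodes.*
* *(b) Every 1-WL-GNN with at least $C\log n$ layers is NME at $A^\lambda$. If $B$ has minimum degree at least three, it also gives different outputs to all nodes.*

We call these graphs *typical*. The labeling may be chosen after seeing $A$, so it can also include any additional node features.

**Definition 9.** A nonempty node set $S$ of a typical graph is *periodic* if zero-one labeling of $S$ leaves at most $k$ stable colors.

Periodicity can be tested with $k$ rounds of 1-WL. We can now state our main theorem.

**Theorem 10.** *Let $A\in\mathcal C_n(B)$ be typical, and take any 1-WL-GNN with at least $C\log n$ layers. The following hold for all nonempty node sets $S$ simultaneously.*

1. *If $S$ is not periodic, then for every set labeling trick, every $n$-node graph $A'$ and every $S'$,*
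$$\mathrm{GNN}(S,A^{(S)})=\mathrm{GNN}(S',A'^{(S')})\iff(S,A)\simeq(S',A').$$
2. *If $S$ is periodic, then no message-passing GNN of any depth with zero-one labeling is structural at $(S,A)$.*
3. *Every periodic set has more than $n/k$ nodes, and periodic sets form a fraction $e^{-\Omega(n)}$ of all node sets.*

Part 1 is the conclusion of Theorem 3 without the NME assumption. By part 3, it covers every link and every target set of size at most $n/k$. Part 2 shows that, for zero-one labeling, no further set can be covered. In particular, depth beyond $C\log n$ never makes another set structural.

For most base graphs the periodic sets can be listed.

**Proposition 11.** *Suppose that the stable coloring of $B$ is discrete. Then on all but an $O(1/n)$ fraction of $\mathcal C_n(B)$, the periodic sets are exactly the nonempty unions of types.*

In these classes, labeling succeeds whenever it tells the GNN anything new. Example 6 shows that this description does not hold in all classes.

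### 4.2 How the Labels Spread

The proof of Theorem 8 first reduces the graph to a multigraph of minimum degree three. There, one small color class triggers three stages, each lasting $O(\log n)$ rounds.

1. The ball around the class grows to linear size. Counting walks into this ball then makes every color class small.
2. An entropy-like potential must nearly stall at some round. A graph on which it stalls while classes are small, but not mostly singletons, has an unusually short description. So in a typical graph most nodes become singletons.
3. Local sparsity makes the set of remaining nodes shrink geometrically.

A deterministic argument then shows that the output at any one node determines the whole labeled graph.

### 4.3 Complexity

Members of $\mathcal C_n(B)$ have $O(n)$ edges, so one target set costs $O(n\log n)$ messages. By Proposition 7, the depth is optimal up to a constant factor whenever $|S|\le n^{1-\Omega(1)}$. Isomorphism of bounded-degree graphs is in polynomial time by group-theoretic methods (Luks, 1982). The point here is that the network already used in practice suffices.

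## 5 Labeling Trick for Poset

An order on the targets can remove the exceptions.

**Theorem 12.** *Let $A$ and the GNN be as in Theorem 10. Let $S$ be a nonempty poset of nodes that has a least element, or whose underlying set is not periodic. Then for every poset labeling trick, $\mathrm{GNN}(S,A^{(S)})$ is structural at $(S,A)$.*

This includes all directed links and all ordered tuples of distinct nodes, of any length.

## 6 Subset Labeling Trick

Wang et al. (2025) prove that an NME GNN remains structural if one labels $|S|-1$ targets at a time and pools over the choices. On typical graphs of minimum degree three, a single label and a 1-WL-GNN are enough. Let $A^{(u)}$ be $A$ with the zero-one labeling of $\{u\}$.

**Theorem 13.** *Let $A$ and the GNN be as in Theorem 10, and let $B$ have minimum degree at least three. Then*
$$\mathrm{AGG}\big(\{\!\{\mathrm{GNN}(S,A^{(u)}):u\in S\}\!\}\big)$$
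*is structural at $(S,A)$ for every nonempty $S$, periodic or not.*

## 7 Related Work

Structural representations were introduced by Srinivasan and Ribeiro (2020). Li et al. (2020) show that distance encoding separates two given node sets of bounded size in two independent random regular graphs. This compares one random pair, whereas Definition 2 compares a set with all other inputs. Lachi et al. (2025) rank link models by their relative expressivity. Completeness results are also known under planarity assumptions. Coste et al. (2026) show that 1-WL distinguishes connected rooted outerplanar graphs from one another, and García et al. (2026) show that planar graphs have WL dimension two.

The closest work is by Isaev et al. (2026). They prove that on a random $d$-regular graph with $d_0\le d\le n/2$, where $d_0$ is a large constant, 1-WL makes every nonconstant coloring discrete within $2\,\mathrm{diam}+3$ rounds. Their theorem allows growing degrees and has an explicit round count, which ours does not. It concerns regular graphs only, and Example 6 shows that its direct analogue for general classes is false. We borrow their plan of first making all classes small and then making them singletons. Our arguments for these steps are different, and they apply to every fixed base graph with more edges than nodes.

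Backhausz and Szegedy (2018) use entropy inequalities to show that random regular graphs do not cover bounded weighted graphs. This excludes nonconstant labelings from case (a) of Theorem 8 in the regular class. Lemma 17 below is in the same spirit, but it handles an unbounded number of colors in any class. Passing to the core and its kernel is standard for sparse random graphs; see Anastos et al. (2024) and Verbitsky and Zhukovskii (2025) for its use with 1-WL. Configuration models with typed half-edges are studied by Bordenave and Caputo (2015). The count behind Proposition 11 follows Dixon (1969). To our knowledge, the dichotomy for general 1-WL classes is new.

## 8 Conclusions

We replaced the NME GNN in the labeling trick theorem by a 1-WL-GNN of logarithmic depth, on almost all graphs in the class of any fixed connected graph with more edges than nodes. We also determined exactly which target sets zero-one labeling fails to represent. Our constants depend on the base graph and are not optimized. Extending the dichotomy to base graphs that grow with $n$ remains open.

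## Appendix A. Proofs

Constants, including those in $O(\cdot)$, depend only on $B$ and on parameters already fixed. We assume that $n$ is large. Within a proof, $C$ may change from line to line. In multigraphs, neighbors are counted with multiplicity and a loop counts twice.

We use the following standard fact (see Angluin, 1980).

**Unfolding.** The color $\chi_{s+\ell}(v)$ determines the tree of non-backtracking walks of length at most $\ell$ from $v$, with each walk colored by the $\chi_s$-color of its last node.

Indeed, one reads off the multiset of neighbor colors recursively, each time removing one copy of the color of the preceding node.

### A.1 The Configuration Model

Fix the type of every node. All assignments with the correct type sizes are equivalent under renaming of nodes. Give each node of type $i$ exactly $b_{ij}$ half-edges of *kind* $(i,j)$. Independently for each pair $\{i,j\}$, match the kinds $(i,j)$ and $(j,i)$ uniformly at random. For $i=j$, take a uniform perfect matching of the kind $(i,i)$.

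Every simple graph with the prescribed neighbor counts arises from the same number of matchings, and this number is at most $(\Delta!)^n$. Each block is the configuration model of a regular or biregular graph. For bounded degrees and growing size, such a block is simple with probability bounded away from zero (Békéssy et al., 1972; Bollobás, 1980). Hence an event of probability $O(1/n)$ in this model holds for an $O(1/n)$ fraction of $\mathcal C_n(B)$.

### A.2 Proof of Propositions 5 and 7

For Proposition 5, consider the stable partition of $A^\lambda$. It refines the types. The sizes of adjacent classes differ by a factor of at most $\Delta$. Since $A$ is connected, each class has at least $n/(k\Delta^k)$ nodes.

Apply the model of Section A.1 to this partition. A block with $m$ edges has at least $m!$ matchings, and every nonempty block has $m=\Omega(n)$. Put $\rho=|E(B)|/|V(B)|>1$, so that $A$ has $\rho n$ edges. It follows that at least $n^{\rho n}C^{-n}$ simple graphs have this partition with the same neighbor counts. This number exceeds $n!$, so one of them, $A'$, is not isomorphic to $A$. It belongs to $\mathcal C_n(B)$. By induction on $t$, each node has the same color $\chi_t$ in $A^\lambda$ and in $A'^\lambda$.

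For Proposition 7, delete an edge at the distant node. The new graph is not isomorphic to $A$. Both ends of the deleted edge were at distance at least $T$ from $S$, so $\chi_T$ is unchanged on $S$. ∎

### A.3 Reduction to the Kernel

Let $A$ be any outcome of the configuration model. Delete all nodes of degree at most one, and repeat until none is left. What remains is the *core*. Each step deletes a union of types, namely the same types as in $B$. The core of $B$ is connected, has minimum degree at least two, and is not a cycle.

A *branch node* is a node of degree at least three in the core. A *thread* is a non-backtracking walk in the core between branch nodes, all of whose inner nodes have core degree two.

The first two types on a non-backtracking walk in the core determine all later types, up to the next branch node. Comparison with $B$ therefore shows that every core edge lies on a thread of bounded length. The number of deletion steps is also bounded. So there is a constant $\ell_B$ such that:

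* every thread has length at most $\ell_B$;
* deleting the branch nodes leaves a forest whose components have at most $\ell_B$ nodes;
* every node is within distance $\ell_B$ of a branch node.

The *kernel* $K$ is the multigraph on the branch nodes with one edge for each thread. Its half-edges are the core half-edges at branch nodes, and they keep their kinds. It has three properties.

**(K1)** $K$ has $N=\Theta(n)$ nodes, with degrees between $3$ and $\Delta$. There are boundedly many kinds, each with $\Theta(N)$ half-edges. A kind $\tau$ determines the type of its node and the kind $\bar\tau$ at the other end of its thread.

**(K2)** The matching that defines $K$ is uniform among all matchings that pair each kind $\tau$ with $\bar\tau$.

To see this, permute the half-edges within each kernel kind. These permutations preserve the distribution of $A$, and they act transitively on the matchings in question.

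**(K3)** Say that $\tau$ *leads to* $\sigma$ if a node carrying a half-edge of kind $\bar\tau$ has another half-edge of kind $\sigma$. Then every kind can be reached from every kind.

This follows by applying to the core of $B$ a standard fact (Kotani and Sunada, 2000). In a connected graph of minimum degree at least two that is not a cycle, any directed edge can be reached from any other by a non-backtracking walk.

Finally, $x(x-1)\cdots(x-m+1)\ge(x/e)^m$ for integers $m\le x$. With (K1) and (K2), this gives
$$\Pr(m\text{ specified pairs of half-edges are all matched})\le (C/N)^m. \tag{1}$$

### A.4 1-WL on the Kernel

In this section 1-WL runs on $K$ and ignores kinds.

**Proposition 14.** *There is $c>0$ such that the following holds with probability $1-O(1/N)$. Every coloring of $K$ in which some nonempty set of at most $cN$ nodes is a union of classes becomes discrete after $O(\log N)$ rounds.*

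The proof uses four lemmas. Put $\beta=1/(4\Delta)$.

**Lemma 15.** *There is $\alpha\in(0,1)$ such that, with probability $1-O(1/N)$, every set $U$ of at most $\alpha N$ nodes spans at most $(1+\beta)|U|$ edges.*

*Proof.* For a size $s\ge1$ let $m=\lfloor(1+\beta)s\rfloor+1$, so that $s<m\le3s$. By (1), the expected number of violating sets of size $s$ is at most
$$\binom Ns\binom{(\Delta s)^2}{m}(C/N)^m\le C_1^s\,(s/N)^{m-s}$$
for a constant $C_1$. The terms with $s\le2/\beta$ sum to $O(1/N)$. For larger $s$ we have $m-s\ge1+\beta s/2$, so the term is at most $(s/N)(C_1\alpha^{\beta/2})^s$. For small $\alpha$ these terms also sum to $O(1/N)$. ∎

Call $K$ *sparse* if this conclusion holds. In a sparse $K$, the number of edges leaving a set $U$ of at most $\alpha N$ nodes is at least
$$3|U|-2(1+\beta)|U|\ge|U|/2. \tag{2}$$

**Lemma 16.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds with probability $1-O(1/N)$. If a nonempty set $S$ of at most $cN$ nodes is a union of initial classes, then after $O(\log N)$ rounds every class has at most $\varepsilon N$ nodes.*

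*Proof.* We choose $\delta>0$ small in terms of $\varepsilon$, with $(\Delta+1)\delta\le\min(\alpha,\varepsilon)$. The constant $c\le\delta$ is chosen last. Fix $S$.

**Step 1: exposing a ball.** Let $U_j$ be the set of nodes within distance $j$ of $S$. Expose the matching outward from $S$ until the first $r$ with $|U_r|\ge\delta N$. At that point exactly the pairs that meet $U_{r-1}$ have been exposed, where $U_{-1}=\emptyset$. Put $U=U_r$, so that $|U|\le(\Delta+1)\delta N$. Let $F$ be the set of unexposed half-edges at nodes of $U$.

If $K$ is sparse, (2) gives $|U_{j+1}|\ge(1+1/(2\Delta))|U_j|$ for $j<r$. Hence $r$ exists, $r=O(\log N)$, and $|F|\ge\delta N/2$.

Condition on any exposure for which $r$ exists and $|F|\ge\delta N/2$. We do not condition on sparsity. The remaining half-edges are then matched uniformly, subject to their kinds.

Let $p_\tau$ be the fraction of the unexposed half-edges of kind $\bar\tau$ that lie in $F$. By (K1), there is a constant $C_0$ such that, for all small $\delta$,
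$$p_\tau\le C_0\delta\le\tfrac12\ \text{ for every }\tau,\qquad p_{\tau^*}\ge\delta/C_0\ \text{ for some }\tau^*.$$

For $v\notin U$, let $h_j(v)$ count the non-backtracking walks of length $j$ from $v$ that meet $U$ only in their last node. Put $h(v)=(h_1(v),\dots,h_R(v))$, where $R$ is a constant chosen below. The set $U$ is a union of classes of $\chi_r$. By unfolding, $\chi_{r+R}(v)$ therefore determines $h(v)$.

**Step 2: no value of $h(v)$ is likely.** Explore from $v$ to depth $R$, stopping on arrival in $U$. Only boundedly many pairs are revealed. So, up to an error of $O(1/N)$ in total variation, the exploration is the following branching process.

The first generation consists of the half-edges at $v$. Independently, an individual of kind $\tau$ is a *hit* with probability $p_\tau$, and then has no children. Otherwise its children are the other half-edges of a new node entered through kind $\bar\tau$. There are at least two of them, and their kinds are determined by $\tau$. The number of hits in generation $j$ is $h_j$.

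We claim that for every $J$ there is $R$ such that, with probability at least $1-\varepsilon/4$, some generation up to $R$ contains at least $J$ individuals of kind $\tau^*$.

The process dominates a Galton-Watson process with two children with probability $1-C_0\delta$, and none otherwise. Its extinction probability is $C_0\delta/(1-C_0\delta)$, which is at most $\varepsilon/8$ for small $\delta$. On survival its generation sizes tend to infinity. So for every $J'$ there is $R'$ such that generation $R'$ has at least $J'$ individuals with probability at least $1-\varepsilon/6$.

By (K3), each individual has a possible line of descent to kind $\tau^*$ of length at most a constant $\ell_0$. For small $\delta$, this line survives with probability at least $(1-C_0\delta)^{\ell_0}\ge1/2$, independently for the individuals of generation $R'$. For large $J'$, at least $J'/4$ lines survive with probability at least $1-\varepsilon/12$. One of the generations $R',\dots,R'+\ell_0$ then has at least $J'/(4\ell_0+4)\ge J$ individuals of kind $\tau^*$. This proves the claim, with $R$ depending only on $B,\varepsilon,\delta,J$.

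Let $j$ be the first generation with at least $J$ individuals of kind $\tau^*$. Condition on $j$ and on all earlier generations. Then $h_j$ is the sum of a binomial variable and an independent variable. The binomial has at least $J$ trials and success probability in $[\delta/C_0,1/2]$. So $h_j$ takes any given value with probability $O((J\delta)^{-1/2})$, which is at most $\varepsilon/4$ for large $J$. Altogether, for every vector $a$,
$$\Pr(h(v)=a)\le\varepsilon/2+O(1/N).$$

**Step 3: all sets at once.** Let $Z_a$ be the number of $v\notin U$ with $h(v)=a$. Switching two matched pairs changes $Z_a$ by a bounded amount. Exposing the pairs one at a time and applying Azuma's inequality, as in Wormald (1999), gives
$$\Pr(Z_a>\varepsilon N)\le e^{-c_1N}.$$
Here $c_1>0$ does not depend on $S$, on the exposure, or on $c$. There are boundedly many possible vectors $a$. Choose $c$ so small that there are at most $e^{c_1N/2}$ sets $S$ of size at most $cN$.

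By a union bound and Lemma 15, with probability $1-O(1/N)$ the kernel is sparse and $Z_a\le\varepsilon N$ for all $S$ and $a$. A class of $\chi_{r+R}$ either lies in $U$, or lies outside $U$ and has constant $h$. In both cases it has at most $\varepsilon N$ nodes. ∎

For a coloring $\chi$, let $|\chi|$ be its number of classes and $m_\chi(v)$ the size of the class of $v$. Define
$$\Phi(\chi)=\sum_v\log\frac{N}{m_\chi(v)}+|\chi|\log N.$$
Both terms are nondecreasing under refinement, and $0\le\Phi\le2N\log N$.

**Lemma 17.** *For every $\eta>0$ there is $\varepsilon>0$ such that the following holds with probability at least $1-e^{-N}$. Let $\chi$ be any coloring whose classes have at most $\varepsilon N$ nodes, and let $\chi'$ result from one round of 1-WL. If $\Phi(\chi')-\Phi(\chi)\le N$, then $|\chi'|>(1-\eta)N$.*

*Proof.* Let $d_v$ be the degree of $v$, and let $M=\frac12\sum_vd_v$. A given multigraph arises from at most $(\Delta!)^N$ matchings. By (1), it has probability at most $C^NN^{-M}$. We count the multigraphs that have a violating pair $\chi,\chi'$. All constants $C$ below are independent of $\varepsilon$ and $\eta$.

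Write $m=m_\chi$ and $m'=m_{\chi'}$. The assumption on $\Phi$ gives
$$\prod_v\frac{m(v)}{m'(v)}\le e^N,\qquad N^{|\chi'|-|\chi|}\le e^N. \tag{3}$$
Let the classes of $\chi'$ have sizes $s_1,\dots,s_g$. All nodes of class $i$ have the same degree, which we denote by $a_i$. We describe the multigraph in four steps.

*The partition $\chi'$.* Specify the least elements and the sizes of the classes, in at most $4^N$ ways. This fixes all $s_i$ and $a_i$. The remaining elements can be chosen in at most
$$\prod_i\binom N{s_i-1}\le(2e)^N\prod_i(N/s_i)^{s_i-1}$$
ways.

*The partition $\chi$.* Mark the first $\chi'$-class inside each $\chi$-class. For every unmarked class, name the marked class that it joins. By (3), there are at most $(2e)^N$ choices.

*The adjacent pairs of $\chi$-classes.* All nodes of the $i$-th $\chi'$-class see the same $\chi$-classes, and there are at most $a_i$ of these. So at most $D=\sum_ia_i$ ordered pairs of $\chi$-classes are adjacent. Hence at most $D/2\le M$ unordered pairs of distinct classes are adjacent. Specify for each class how many later classes are adjacent to it, and then list them. This gives at most $C^NN^{D/2}$ choices.

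Next, specify which classes contain edges, and the number $w_{xy}$ of edges for each adjacent pair $\{x,y\}$, including $x=y$. These numbers are positive and sum to $M$, so there are at most $C^N$ choices.

*The edges.* The edges between $x$ and $y$ form a multiset of size $w_{xy}$, drawn from at most $|x||y|$ pairs of nodes. Since $w_{xy}\le\Delta|x||y|$, there are at most $(C|x||y|/w_{xy})^{w_{xy}}$ choices.

Suppose the data chosen so far come from at least one violating multigraph, and let $uv$ be an edge of it with $u\in x$ and $v\in y$. Every node in the $\chi'$-class of $u$ has a neighbor in $y$, and symmetrically for $v$. Therefore
$$w_{xy}\ge\tfrac12\max(m'(u),m'(v))\ge\tfrac12\sqrt{m'(u)m'(v)}.$$
Distribute the bound over the edges of this multigraph and use (3). The number of choices in this step is at most
$$C^N\prod_v\Big(\frac{m(v)}{m'(v)}\Big)^{d_v}m'(v)^{d_v/2}\le C^Ne^{\Delta N}\prod_i s_i^{s_ia_i/2}.$$

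Multiply the four counts by $C^NN^{-M}$, where $M=\frac12\sum_is_ia_i$. The probability of a violation is at most $C^N$ times the largest possible value of
$$\prod_i\Big(\frac N{s_i}\Big)^{s_i-1}N^{a_i/2}\Big(\frac{s_i}N\Big)^{s_ia_i/2}=\prod_i s_i^{a_i/2}\Big(\frac{s_i}N\Big)^{(s_i-1)(a_i/2-1)}.$$
We have $\prod_is_i\le e^N$, $3\le a_i\le\Delta$, $s_i\le\varepsilon N$ and $\sum_i(s_i-1)=N-g\ge\eta N$. So the probability is at most $C^N\varepsilon^{\eta N/2}$. For small $\varepsilon$ this is at most $e^{-N}$. ∎

**Lemma 18.** *Let $K$ be sparse. Let $W$ and $W'$ be the sets of nodes in non-singleton classes before and after one round. If $|W|\le\alpha N/\Delta$, then $|W'|\le\frac56|W|$.*

*Proof.* Clearly $W'\subseteq W$. Let $Y$ be the set of nodes outside $W$ that have a neighbor in $W'$. Each $y\in Y$ had a unique color before the round. So $y$ is adjacent to the whole new class of such a neighbor, and hence to at least two nodes of $W'$.

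If $w$ edges join $Y$ to $W'$, then $2|Y|\le w\le\Delta|W|$. In particular, $|W\cup Y|\le\Delta|W|\le\alpha N$. At least $(3|W'|+w)/2$ edges meet $W'$, and all of them lie inside $W\cup Y$. Sparsity gives
$$\tfrac32|W'|+|Y|\le(1+\beta)(|W|+|Y|).$$
Thus $\frac32|W'|\le(1+\beta+\beta\Delta/2)|W|\le\frac54|W|$. ∎

*Proof of Proposition 14.* Put $\eta=\alpha/(2\Delta)$. Take $\varepsilon$ from Lemma 17, and then $c$ from Lemma 16. Assume the conclusions of Lemmas 15–17.

After $O(\log N)$ rounds, all classes have at most $\varepsilon N$ nodes, and this remains true in later rounds. Among the next $\lceil2\log N\rceil+1$ rounds, one increases $\Phi$ by at most $N$. After that round there are more than $(1-\eta)N$ classes. So at most $2\eta N=\alpha N/\Delta$ nodes lie in non-singleton classes. By Lemma 18, none is left after another $O(\log N)$ rounds. ∎

### A.5 From Colors to Isomorphism

The next lemma is deterministic. Its last step is the classical argument that 1-WL identifies forests (Immerman and Lander, 1990).

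**Lemma 19.** *Let $G$ be a connected $n$-node graph of diameter $D$ on which $\chi_t$ is stable. Suppose that some class is a singleton, and that the nodes in non-singleton classes induce a forest. Then every 1-WL-GNN with $T\ge t+2D+1$ layers is NME at $G$.*

*Proof.* Isomorphic nodes have equal colors. Conversely, suppose that $\chi_T(v,G)=\chi_T(v',G')$, where $G'$ has $n$ nodes.

For stable classes $x,y$ of $G$, let $b_{xy}$ be the number of neighbors in $y$ of a node in $x$. Let $X_{x,j}$ be the set of nodes of $G'$ whose $\chi_{t+j}$-color equals that of the nodes of $x$. These sets decrease with $j$, and they are disjoint for different $x$.

Let $j\ge1$. Each node of $X_{x,j+1}$ has exactly $b_{xy}$ neighbors in $X_{y,j}$. Each node of $X_{y,j}$ has exactly $b_{yx}$ neighbors in $X_{x,j-1}$, and so at most $b_{yx}$ in $X_{x,j+1}$. Count these edges and use $|x|b_{xy}=|y|b_{yx}$. For adjacent classes we obtain
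$$\frac{|X_{y,j}|}{|y|}\ge\frac{|X_{x,j+1}|}{|x|}. \tag{4}$$

Let $o$ be a singleton class. It is within distance $D$ of $v$, so following a walk with matching colors from $v'$ shows that $X_{o,D+1}\neq\emptyset$. Applying (4) along paths from $o$ gives $|X_{y,1}|\ge|y|$ for every class $y$.

Both graphs have $n$ nodes, so equality holds throughout, and $X_{y,1}=X_{y,0}$. Thus the sets $X_{y,1}$ partition $G'$ with the same sizes, features and neighbor counts as the classes of $G$. The node $v'$ lies in the set that corresponds to the class of $v$.

A singleton is adjacent to all or none of each class. So edges at singletons are preserved by every bijection that respects the classes. Delete the singletons from both graphs, and color the remaining nodes by class. We obtain a forest $H$ and a graph $H'$ with the same class sizes and neighbor counts.

By unfolding, corresponding nodes of $H$ and $H'$ have the same colored tree of non-backtracking walks. In $H$ this tree is finite and is the rooted component of the node. The same must then hold in $H'$. Each class thus determines the isomorphism type of the components that contain its nodes. Since class sizes agree, each type of component occurs equally often in $H$ and $H'$.

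Hence there is a class-preserving isomorphism from $H$ to $H'$, and it can be chosen to map $v$ to $v'$ if $v\in H$. Extending it to the singletons gives $(v,G)\simeq(v',G')$. ∎

### A.6 Proof of Theorem 8

By Section A.1, all but an $O(1/n)$ fraction of the graphs $A\in\mathcal C_n(B)$ have a kernel that satisfies Proposition 14. Fix such a graph.

**Diameter.** Mark one node $u$ of $K$. After $t=O(\log N)$ rounds the coloring of $K$ is discrete. A node at distance more than $t$ from $u$ has not seen the mark, so by (K1) its color depends only on its type. There are therefore at most $q$ such nodes. Hence any two balls of radius $t$ in $K$ intersect. It follows that $A$ is connected and has diameter $O(\log n)$.

**A small class.** Choose a constant $k\ge q$ with $(\Delta+1)^{\ell_B}n/k\le cN$. Let $\lambda$ be a labeling for which (a) fails. From here on, $\chi_t$ refers to $A^\lambda$.

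If there are more than $k$ stable colors, then $\chi_k$ has more than $k$ classes. Otherwise $\chi_k$ is stable. In both cases $\chi_k$ has a class $X$ with at most $n/k$ nodes.

Let $S_0$ be the set of branch nodes within distance $\ell_B$ of $X$. It is nonempty and has at most $cN$ nodes. Since $\chi_k$ determines types, $S_0$ is a union of classes of $\chi_{k+\ell_B}$.

**Simulating the kernel.** Let $s\ge k$ and let $u$ be a branch node. By unfolding, $\chi_{s+\ell_B}(u)$ determines the multiset of $\chi_s$-colors at the other ends of the threads from $u$. By induction on $j$, the restriction of $\chi_{k+(j+1)\ell_B}$ to the branch nodes refines the $j$-th coloring of $K$ started from the indicator of $S_0$. By Proposition 14, every branch node is a singleton class of $\chi_{t_1}$ for some $t_1=O(\log n)$.

**Stability.** The coloring $\chi_{t_1+1}$ records which branch nodes each node is adjacent to. From then on, refinement of the other nodes coincides with refinement in the forest obtained by deleting the branch nodes. The components of any two nodes in this forest have at most $2\ell_B$ nodes together. So if two nodes are ever separated, they are separated within $2\ell_B$ further rounds. Hence $\chi_t$ is stable for $t=t_1+1+2\ell_B$.

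Lemma 19 now shows that a 1-WL-GNN with at least $C\log n$ layers is NME at $A^\lambda$. If $B$ has minimum degree at least three, every node is a branch node, and all outputs are distinct. This proves (b).

Finally, Proposition 5 shows that (a) and (b) cannot both hold. ∎

### A.7 Proof of Theorems 10, 12 and 13

We first recall the argument for Theorem 3, which needs the GNN to be NME only at $A^{(S)}$. Suppose that $\mathrm{GNN}(S,A^{(S)})=\mathrm{GNN}(S',A'^{(S')})$. Since AGG is injective, some $v\in S$ and $v'\in S'$ have equal outputs. So the labeled graphs are isomorphic, and by property 1 of Definition 1 the isomorphism maps $S$ to $S'$. The converse follows from property 2. The same argument applies to posets.

**Theorem 10.** No node of $S$ shares its label with a node outside $S$. Otherwise the transposition of the two nodes would preserve the labeling but not $S$, contrary to property 1. So every labeling trick refines zero-one labeling. If $S$ is not periodic, then $A^{(S)}$ has more than $k$ stable colors, and Theorem 8(b) applies. This proves part 1.

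Part 2 is Proposition 5, since zero-one labels do not depend on the edges.

For part 3, let $S$ be periodic. By Proposition 5, case (b) fails, so case (a) holds. As $S$ is a union of stable classes, $|S|>n/k$.

The distance to $S$ is constant on stable classes, so it takes at most $k$ values. Hence $S$ meets every ball of radius $k$. The graph contains $\Omega(n)$ disjoint such balls, each of bounded size. A uniformly random set meets all of them with probability $e^{-\Omega(n)}$. ∎

**Theorem 12.** If the underlying set is not periodic, the proof of part 1 applies unchanged. Suppose instead that $S$ has a least element $u$. No transposition that moves $u$ preserves the poset, so by property 1 the label of $u$ is unique. A singleton class excludes case (a) of Theorem 8, so (b) holds. ∎

**Theorem 13.** The pooled representation is invariant under isomorphisms. Suppose it agrees on $(S,A)$ and $(S',A')$. Then
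$$\mathrm{GNN}(S,A^{(u)})=\mathrm{GNN}(S',A'^{(u')})$$
for some $u\in S$ and $u'\in S'$. The graph $A^{(u)}$ has a singleton class, so Theorem 8(b) applies to it.

Some node of $S$ and some node of $S'$ have equal outputs, which gives an isomorphism $\pi$ from $A^{(u)}$ to $A'^{(u')}$. All nodes of these graphs have distinct outputs. The sets $\pi(S)$ and $S'$ have the same outputs, so $\pi(S)=S'$. ∎

### A.8 Proof of Proposition 11

A nonempty union of types is periodic, because $q\le k$.

For the converse, note that every type has $\ell=n/|V(B)|$ nodes, and that each edge of $B$ becomes an independent uniform perfect matching between two types. Use the matchings along a spanning tree of $B$ to identify every type with $[\ell]$. At least two edges of $B$ remain, and they give independent uniform permutations of $[\ell]$.

In any stable partition of a labeled $A$, each matching maps classes onto classes. So all types carry the same partition of $[\ell]$, and the permutations preserve it. If $A$ is connected, the permutations generate a transitive group, and the blocks have equal size. A periodic set that is not a union of types thus yields a preserved partition into $j$ equal blocks, with $2\le j\le k$.

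Let $\nu_j$ be the number of such partitions. For $j$ dividing $\ell$ we have $\nu_j\ge\frac1j\binom{\ell}{\ell/j}\ge2^{\ell/k-1}$. A uniform permutation preserves a given partition with probability $1/\nu_j$. So the probability that two independent permutations preserve a common one is at most $\sum_j\nu_j^{-1}=e^{-\Omega(n)}$. ∎
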